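# Web Privacy: The Block Size Needed to Obfuscate a Conversation Online

Claude

*Autonomous unpublished manuscript*

***Abstract*— A query obfuscator hides each request of a user in a block of $N$ requests. We study sessions of $T$ linked queries, in which every request reveals the conversation so far, and online obfuscators, which cannot see future queries. The adversary is computationally unbounded and knows the user profile. First, for $d$-dimensional query features that are centered and sub-Gaussian given the past, we show that an adversary who can estimate their sum can also estimate the individual features. The additional squared error is $O(\log N\log T)$ per query on average, whatever $d$ is. Second, if the profile belongs to a smooth $d$-parameter model and the obfuscator knows it only up to the sampling error of $T$ queries, the adversary recovers the score vectors of the queries with average squared error $O(\sqrt{d\log N}+\log N\log T)$. Third, for any known law of the session and of the auxiliary information, we characterize the block size needed to resist guessing games, up to a factor $O(T/\varepsilon^2)$ and a slack $\varepsilon$. Finally, we consider independent unit-variance Gaussian queries with unknown mean, for large $d$ and $d^3\le T\le \exp(e^d)$. The least block size that gives a fixed level of coverage at radius $\sqrt d/2$ is $\exp\Theta(\sqrt d+d/\log T)$. A constant block size suffices if the obfuscator either knows the mean or sees the session in advance.**

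***Index Terms*— Privacy, obfuscation, online algorithms, lower bounds.**

## I. Introduction

Much of what people ask online is asked in sessions. A chatbot receives the whole conversation with each new prompt, and a search engine links successive searches through an account. Query obfuscation protects a user by sending artificial requests along with the real ones [2]. It needs no cooperation from the service, but many proposed obfuscators have been broken [3], [4].

Houssiau, Liénart, Hendrickx and de Montjoye [1] gave the problem a formal adversarial model. They ask that a query be hard to identify (*indistinguishability*), that its topic be hard to locate (*coverage*), and that it stay hidden when a hint about its topic is disclosed (*imprecision*). They construct perfectly indistinguishable obfuscators for a single query whose distribution the obfuscator knows exactly. For sessions, one of their suggestions is to treat an entire search task as one query.

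A deployed obfuscator has neither advantage. It must learn its user from data, and it must send each block before the next query is typed. One could hope that both difficulties are minor: the profile is learned better as the session goes on, and the artificial conversations can be corrected, discarded or branched along the way. We show that the two difficulties together can make the required block size superpolynomial in the dimension, for every possible design.

### A. Our Contributions

All four theorems concern linked queries, online obfuscators and unbounded adversaries.

First, we show that an obfuscator cannot give away the sum of a session's features while hiding the individual features (Theorem 1). The features must be centered and sub-Gaussian given the past, and the queries may otherwise depend on each other arbitrarily. One noisy hint about the sum is enough for an attack, even on an obfuscator that knows the profile (Corollary 1).

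Second, for smooth parametric profiles that the obfuscator knows only up to sampling error, we show that no hint is needed (Theorem 2). The features exposed are the scores, that is, the gradients of the log-likelihood.

Third, when the law of the session and the hint is known, we show that designing an obfuscator is equivalent, up to a factor $O(T/\varepsilon^2)$ and a slack $\varepsilon$, to designing a stream of public keys whose future says little more about the past (Theorem 3).

Fourth, for Gaussian users with unknown mean, large $d$ and $d^3\le T\le\exp(e^d)$, we determine the logarithm of the optimal block size up to a constant factor (Theorem 4). For a fixed level of coverage at radius $\sqrt d/2$, the block sizes are as follows.

| | Profile known | Profile unknown |
|---|---|---|
| Session seen in advance | $O(1)$ | $O(1)$ |
| Online | $O(1)$ | $\exp\Theta(\sqrt d+d/\log T)$ |

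## II. Obfuscator and Adversary Model

### A. Setup and Assumptions

A user makes $T$ successive queries, which we call *turns*. We assume the following:

1) Each request reveals the conversation so far.
2) At every step the obfuscator sends $N\ge2$ conversations, one of which is real. It has no access to future turns.
3) The adversary knows the obfuscator and the user profile, observes all blocks, and has unbounded resources.

Assumption 1) describes chatbot sessions, and dummy accounts that run beside a real one. Section VII-A treats a user for whom it can be dropped.

Assumption 2) places no other restriction on the design. Artificial conversations may depend on the real one, and may be dropped, duplicated or rewritten at any time.

Assumption 3) is the passive adversary of [1].

### B. Formal Model

All spaces are standard Borel, so turns may be strings or embedding vectors. We write $|\cdot|$ for the Euclidean norm and $H_k=\sum_{i\le k}1/i$.

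The turns $W_1,\dots,W_T$ have a law determined by a *profile* $\theta$, which may be random. The conversation at step $t$ is $X_t=(W_1,\dots,W_t)$. The adversary may also receive a *hint* $Q$.

An *online obfuscator* computes a block $Z_t$ from $X_t$ and a private seed that is independent of $(\theta,X_T,Q)$. The block is a list of $N$ conversations of length $t$ that contains $X_t$. We allow repeated entries. This strengthens our lower bounds, and in our constructions replacing repeats by filler cannot help the adversary.

The *view* of the adversary is $\mathcal V=(\theta,Q,Z_{1:T})$, and $\mathrm{mmse}(A)=\mathbb E|A-\mathbb E[A\mid\mathcal V]|^2$.

### C. Privacy Games

For turns in $\mathbb R^d$, we play the coverage game of [1] on a random turn:

1) Draw $t$ uniformly from $\{1,\dots,T\}$.
2) Give $(\mathcal V,t)$ to the adversary, who outputs a point $y$.
3) The adversary wins if $|y-W_t|\le R$.

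The obfuscator provides $(\alpha,R)$-*coverage* if no adversary wins with probability above $\alpha$.

For general turns we measure how well features can be reconstructed. Vectors $G_t=g_t(\theta,X_t)\in\mathbb R^d$ are *innovations* if
$$\mathbb E\big[e^{\langle a,G_t\rangle}\mid\theta,X_{t-1}\big]\le e^{|a|^2/2}\qquad\text{for all }a\in\mathbb R^d.\tag{1}$$
They then have conditional mean zero and conditional covariance at most $I_d$. With $S_t=G_1+\dots+G_t$, we define
$$\mathcal E=\frac1T\sum_{t=1}^T\mathrm{mmse}(G_t),\qquad \mathcal E_{\rm sum}=\frac1T\,\mathrm{mmse}(S_T).$$
Both are at most $d$. One can read $\mathcal E$ as the number of dimensions of a typical turn that remain hidden.

The *Gaussian user* has independent turns $W_t\sim\mathcal N(\theta,I_d)$ and innovations $G_t=W_t-\theta$. For this user, Markov's inequality applied to the posterior mean shows that $(\alpha,R)$-coverage implies
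$$\mathcal E\ge(1-\alpha)R^2.\tag{2}$$

## III. The Sum Reveals the Turns

By itself, the sum says little about each turn. For the Gaussian user it leaves an error of $d(1-1/T)$. Theorem 1 shows that it says almost everything once the blocks are also known.

Let $\Psi=\min(16H_T,\,91\sqrt d)$ if $T\le\exp(e^d)$, and $\Psi=16H_T$ otherwise.

**Theorem 1.** *For every user, hint, sequence of innovations and online obfuscator of block size $N$,*
$$\mathcal E\le2\,\mathcal E_{\rm sum}+\Psi\ln N.$$

### A. The Twin Conversation

Let $X'_T$ be a conditionally independent copy of $X_T$ given $\mathcal V$. We call it the *twin*, and write $X'_t,G'_t,S'_t$ for its prefixes, innovations and sums. Exchanging $X_T$ and $X'_T$ preserves their joint law with $\mathcal V$. In particular, $X'_t$ is an entry of $Z_t$ almost surely. With $D_t=S_t-S'_t$,
$$2T\mathcal E=\sum_t\mathbb E|D_t-D_{t-1}|^2,\qquad2T\mathcal E_{\rm sum}=\mathbb E|D_T|^2.\tag{3}$$

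If $\mathcal E$ is large and $\mathcal E_{\rm sum}$ is small, the two conversations must keep moving apart and coming back together. By symmetry, the real user must then move toward the twin. Lemma 1 limits this drift, because the past of the twin is one of only $N$ candidates fixed in advance.

Let $\mathcal F_t=\sigma(\theta,X_t,Z_{1:t})$. Since the obfuscator is online, (1) also holds given $\mathcal F_{t-1}$. For $0\le u<r\le T$, put
$$\mathcal F_{r,u}=\sigma(\mathcal F_{r-1},X'_u),\qquad b_{r,u}=\mathbb E[G_r\mid\mathcal F_{r,u}].$$
These $\sigma$-fields increase with $u$, and $b_{r,0}=0$.

**Lemma 1.** *For every $u\ge1$, $\ \sum_{r>u}\mathbb E|b_{r,u}|^2\le2\ln N$.*

*Proof:* In the function defining $b_{r,u}$, replace $X'_u$ by the $j$th entry of $Z_u$. This gives an $\mathcal F_{r-1}$-measurable vector $\beta_r(j)$. By (1),
$$M_j=\exp\sum_{r>u}\Big(\langle\beta_r(j),G_r\rangle-\tfrac12|\beta_r(j)|^2\Big)$$
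has expectation at most 1. Let $J$ be the first position of $X'_u$ in $Z_u$. Jensen's inequality gives $\mathbb E\ln M_J\le\ln\sum_j\mathbb EM_j\le\ln N$. As $\mathbb E\langle b_{r,u},G_r\rangle=\mathbb E|b_{r,u}|^2$, the left side equals $\frac12\sum_{r>u}\mathbb E|b_{r,u}|^2$. □

Fix a partition $0=t_0<\dots<t_k=T$, and let $\tau(r)$ be the largest $t_i<r$. Write $\Delta_{r,u}A=\mathbb E[A\mid\mathcal F_{r,u}]-\mathbb E[A\mid\mathcal F_{r,u-1}]$, and define
$$V=\sum_i\mathbb E|D_{t_i}-D_{t_{i-1}}|^2,\qquad\Phi=\sum_{1\le u<r\le T}\frac{\mathbb E|\Delta_{r,u}D_{\tau(r)}|^2}{r-u}.$$

**Lemma 2.** *For every partition, $\ V\le\mathbb E|D_T|^2+4\sqrt{2T\Phi\ln N}$.*

*Proof:* Expanding the square and exchanging $X_T$ with $X'_T$ gives
$$\mathbb E|D_T|^2=V+2\sum_r\mathbb E\langle D_{\tau(r)},G_r-G'_r\rangle=V+4\sum_r\mathbb E\langle D_{\tau(r)},G_r\rangle.$$
The vector $D_{\tau(r)}$ is $\mathcal F_{r,r-1}$-measurable and $b_{r,0}=0$. By orthogonality of martingale increments,
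$$\mathbb E\langle D_{\tau(r)},G_r\rangle=\sum_{u=1}^{r-1}\mathbb E\langle\Delta_{r,u}D_{\tau(r)},\Delta_{r,u}G_r\rangle.$$
Also $\mathbb E|b_{r,v}|^2=\sum_{u\le v}\mathbb E|\Delta_{r,u}G_r|^2$, so Lemma 1 gives
$$\sum_{u<r}(r-u)\,\mathbb E|\Delta_{r,u}G_r|^2=\sum_{v<r}\mathbb E|b_{r,v}|^2\le2T\ln N.$$
The Cauchy–Schwarz inequality with weights $r-u$ concludes the proof. □

### B. Proof of Theorem 1

*The bound $16H_T$.* Choose the partition that maximizes $V$. For $1\le\ell\le T$, let $v=\max(0,r-1-\ell)$ and
$$A_{r,\ell}=\sum_{v<u<r}\mathbb E|\Delta_{r,u}D_{\tau(r)}|^2=\mathbb E\big|D_{\tau(r)}-\mathbb E[D_{\tau(r)}\mid\mathcal F_{r,v}]\big|^2.$$
This is zero if $\tau(r)\le v$, and at most $\mathbb E|D_{\tau(r)}-D_v|^2$ otherwise. As $r$ ranges over a residue class modulo $\ell$, the intervals $(v,\tau(r)]$ are disjoint, so they can be completed to a partition. By maximality, $\sum_rA_{r,\ell}\le\ell V$.

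Using $\frac1j=\frac1T+\sum_{\ell=j}^{T-1}\frac1{\ell(\ell+1)}$ with $j=r-u$, we get
$$\Phi=\frac1T\sum_rA_{r,T}+\sum_{\ell=1}^{T-1}\frac{\sum_rA_{r,\ell}}{\ell(\ell+1)}\le H_TV.$$
Lemma 2 then gives
$$V\le\mathbb E|D_T|^2+4\sqrt{2TH_TV\ln N}\le\mathbb E|D_T|^2+\frac V2+16\,TH_T\ln N.$$
By (3) and maximality, $2T\mathcal E\le V$. Hence $\mathcal E\le2\mathcal E_{\rm sum}+16H_T\ln N$.

*The bound $91\sqrt d$.* Assume $T\le\exp(e^d)$ and take the finest partition, so that $V=2T\mathcal E$ and $\tau(r)=r-1$. Fix $r\ge2$ and let $U_u=S'_{r-1}-S'_{u-1}$. Then $\Delta_{r,u}D_{r-1}=-\Delta_{r,u}U_u$.

Given $\mathcal F_{r,u-1}$, the prefix $X'_u$ takes finitely many values $c$, with probabilities $p_c$. Let $m_c$ be the corresponding conditional means of $U_u$. The conditional second moment of $\Delta_{r,u}U_u$ is
$$\frac12\sum_{c\ne c'}p_cp_{c'}|m_c-m_{c'}|^2\le2\sum_cp_c(1-p_c)|m_c|^2\le2\sum_cp_c\ln\frac1{p_c}\,|m_c|^2.$$
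Let $P_u$ be the probability $p_c$ of the value actually taken. By Jensen's inequality, $\mathbb E|\Delta_{r,u}U_u|^2\le2\,\mathbb E[|U_u|^2\ln(1/P_u)]$. Therefore
$$\sum_{u<r}\frac{\mathbb E|\Delta_{r,u}U_u|^2}{r-u}\le2\,\mathbb E[\rho\Lambda],\quad\text{where }\ \rho=\max_{u<r}\frac{|U_u|^2}{r-u},\quad\Lambda=\sum_{u<r}\ln\frac1{P_u}.\tag{4}$$

The product $\prod_uP_u$ is the conditional probability of the realized $X'_{r-1}$ given $\mathcal F_{r-1}$. There are at most $N$ possible values, so $\mathbb P[\Lambda>\ln N+y]\le e^{-y}$. Thus $\|\Lambda\|_2\le\ln N+\sqrt2\le4\ln N$.

To bound $\rho$ we may replace $S'$ by $S$, which has the same law. For $0\le j\le\lceil\log_2T\rceil$, let $a=\max(0,r-1-2^j)$ and $\rho_j=2^{-j}\max_{a\le v<r}|S_v-S_a|^2$. Choosing $j$ with $2^{j-1}<r-u\le2^j$ shows that $\rho\le8\max_j\rho_j$. For an independent standard Gaussian vector $\zeta$, (1) gives
$$\mathbb E\exp\frac{|S_{r-1}-S_a|^2}{4\cdot2^j}=\mathbb E\exp\frac{\langle\zeta,S_{r-1}-S_a\rangle}{\sqrt{2\cdot2^j}}\le\mathbb Ee^{|\zeta|^2/4}=2^{d/2}.$$
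Doob's maximal inequality yields $\mathbb P[\rho_j>4y]\le2^{d/2}e^{-y}$. There are at most $3e^d$ values of $j$, so $\mathbb P[\rho>32(2.5d+y)]\le e^{-y}$. Thus $\|\rho\|_2\le32(2.5d+\sqrt2)\le128d$.

Summing (4) over $r$ gives $\Phi\le1024\,Td\ln N$. Lemma 2 and (3) then give $\mathcal E\le\mathcal E_{\rm sum}+91\sqrt d\ln N$. □

### C. A Hint About the Topic

For independent and identically distributed turns with centered embeddings $G_t$, a noisy value of $S_T$ amounts to a noisy average embedding of the session. It is a hint about the topic, as in the imprecision game of [1].

**Corollary 1.** *Let $Q=S_T+\sigma\sqrt T\zeta$, where $\zeta$ is an independent standard Gaussian vector. Every online obfuscator, including one designed for the exact profile, satisfies $\mathcal E\le(8\sigma^2+\Psi)\ln N$.*

*Proof:* Suppose that a random vector $D$ always equals one of $K$ random vectors that are independent of $\zeta$. As in Lemma 1, $s\,\mathbb E\langle D,\zeta\rangle-\frac{s^2}2\mathbb E|D|^2\le\ln K$ for all real $s$. Hence
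$$|\mathbb E\langle D,\zeta\rangle|\le\sqrt{2\ln K\ \mathbb E|D|^2}.\tag{5}$$
This applies to $D_T$ with $K=N$. By symmetry,
$$\mathbb E|D_T|^2=2\,\mathbb E\langle D_T,S_T-Q\rangle=-2\sigma\sqrt T\,\mathbb E\langle D_T,\zeta\rangle.$$
So $\mathbb E|D_T|^2\le8\sigma^2T\ln N$, and the result follows from (3) and Theorem 1. □

## IV. Obfuscators That Must Learn the Profile

We now remove the hint. Instead, the obfuscator knows the profile only approximately.

**Definition 1 (Smooth Model).** A *smooth model* is a family of positive conditional densities $p_\theta(w\mid x)$, $\theta\in\mathbb R^d$, for the next turn $w$ given the conversation $x$. They are twice continuously differentiable in $\theta$, with $\|\nabla^2_\theta\ln p_\theta(w\mid x)\|_{\rm op}\le1$. The *score* of turn $t$ is $G_t=\nabla_\theta\ln p_\theta(W_t\mid X_{t-1})$.

Scores are innovations. Indeed, Taylor's formula gives $p_{\theta+a}\ge p_\theta\exp(\langle a,\nabla_\theta\ln p_\theta\rangle-|a|^2/2)$, and integrating over $w$ gives (1).

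An example is the log-linear model $p_\theta(w\mid x)\propto p_0(w\mid x)e^{\langle\theta,\phi(x,w)\rangle}$, provided the conditional covariance of the embedding $\phi$ is at most $I_d$ for all $\theta$ and $x$. The base model $p_0$ can be a language model with arbitrary memory. The score is then the embedding of the turn minus its predicted value. We call the model *memoryless log-linear* if $p_0$ and $\phi$ do not depend on $x$, as for the Gaussian user.

We describe the obfuscator's uncertainty by $\theta\sim\mathcal N(\theta_0,I_d/n)$. For the Gaussian user, this is the uncertainty left by $n$ private training queries.

**Theorem 2.** *Consider a smooth model with $\theta\sim\mathcal N(\theta_0,I_d/n)$, $n>0$, and no hint. For every online obfuscator of block size $N$, the scores satisfy*
$$\mathcal E\le8\Big(1+\frac nT\Big)\kappa+\Psi\ln N,$$
*where $\kappa=2\sqrt{d\ln N}$. If the model is also memoryless log-linear, one can take $\kappa=\ln N$.*

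*Proof:* Let $\lambda=T+n$. By (3) and Theorem 1, it suffices to show that
$$\mathbb E|D_T|^2\le8\lambda\kappa.\tag{6}$$

Given $Z_{1:T}$, the conversation takes at most $N$ values $x_i$, with probabilities $m_i$. The blocks depend on $\theta$ only through $X_T$. So, given also $X_T=x_i$, the profile has the ordinary posterior density $\pi_i$, proportional to the prior times the likelihood of $x_i$. It satisfies $\nabla^2\ln\pi_i\succeq-\lambda I_d$.

Fix $i,j$ and let $F=\ln(\pi_i/\pi_j)$. Then $\|\nabla^2F\|_{\rm op}\le2\lambda$, and $D_T=\nabla F(\theta)$ when $(X_T,X'_T)=(x_i,x_j)$.

Take $0<z\le1/4$ and $s=z/\lambda$. The maps $\theta\mapsto\theta_\pm=\theta\pm s\nabla F(\theta)$ are the identity plus a contraction, so they are diffeomorphisms of $\mathbb R^d$. Their Jacobians $J_\pm$ are positive, and
$$J_+J_-=\det\big(I_d-s^2(\nabla^2F)^2\big)\ge(1-4z^2)^d\ge e^{-8dz^2}.$$
By Taylor's formula,
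$$\ln\pi_i(\theta_+)+\ln\pi_j(\theta_-)\ge\ln\pi_i(\theta)+\ln\pi_j(\theta)+(s-\lambda s^2)|\nabla F|^2,$$
and $s-\lambda s^2\ge s/2$. Both $\pi_i(\theta_+)J_+$ and $\pi_j(\theta_-)J_-$ integrate to 1, so their geometric mean integrates to at most 1. Therefore
$$\int\sqrt{\pi_i\pi_j}\;e^{s|\nabla F|^2/4}\,d\theta\le e^{4dz^2}.\tag{7}$$

Given the blocks, the joint density of $(\theta,X_T,X'_T)$ is
$$\frac{m_i\pi_i\,m_j\pi_j}{\sum_km_k\pi_k}\le\sqrt{m_im_j}\,\sqrt{\pi_i\pi_j}.$$
Since $\sum_{i,j}\sqrt{m_im_j}\le N$, (7) gives $\mathbb Ee^{s|D_T|^2/4}\le Ne^{4dz^2}$. By Jensen's inequality,
$$\mathbb E|D_T|^2\le\frac{4\lambda}z\big(\ln N+4dz^2\big).$$
If $\ln N\le d/4$, the choice $z=\frac12\sqrt{(\ln N)/d}$ gives (6). Otherwise (6) follows from $\mathbb E|D_T|^2\le2Td$.

In a memoryless log-linear model, $F$ is affine and the two maps are translations. We can then take $z=1/2$ and replace the right side of (7) by 1. This gives (6) with $\kappa=\ln N$. □

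The obfuscator in Theorem 2 may keep learning from every turn it sees. As a finite example, let a turn consist of $d$ attributes $w\in\{\pm1\}^d$, with $p_\theta(w)\propto e^{\langle\theta,w\rangle}$, $\theta_0=0$ and $n=T$. Guessing the likelier sign of an attribute errs with probability at most half its posterior variance. So the adversary gets at most $8(1+H_T)\ln N$ attributes wrong per turn on average. For $N=10$ and $T=100$, this is at most 114, however large $d$ is. Without the blocks, the adversary would get almost half of them wrong.

## V. Key-Based Obfuscators for Sessions

We turn to constructions. A key-based obfuscator [1] draws a key from the real query, and then draws the artificial queries from the key. We apply this idea at every step.

In this section the joint law of $(X_T,Q)$ is arbitrary and known to the obfuscator. A random profile is treated as part of $Q$. A *key stream* is a sequence $C_1,\dots,C_T$, where $C_t$ is computed from $X_t$ and an independent private seed. Let $Y_t=(C_{t+1:T},Q)$ be the evidence that arrives after step $t$.

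**Definition 2 (Backlog).** A key stream has *backlog* $(B,\delta)$ if the following holds for every $t$. There is a probability kernel $q_t(\cdot\mid C_{1:t})$ with respect to which the law of $Y_t$ given $(X_t,C_{1:t})$ has a density $\gamma_t(X_t,\cdot)$, and
$$\mathbb P[\gamma_t(X_t,Y_t)>B]\le\delta.$$
We suppress the dependence of $\gamma_t$ on $C_{1:t}$.

Informally, later evidence reveals at most $\ln B$ further nats about the turns already made. The total information in the keys can be much larger.

**Definition 3 (Key-Based Session Obfuscator).** At step $t$, compute $C_t$, and let $\mu_t$ be the law of $X_t$ given $(C_{1:t},Z_{1:t-1})$. Draw $N-1$ independent samples from $\mu_t$, and insert $X_t$ at a uniform position to form $Z_t$.

A *guessing game* asks for the value of a function of $(X_T,Q)$ with countable range.

**Theorem 3.**

*1) The blocks of any online obfuscator of block size $N$ form a key stream with backlog $(N,0)$.*

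*2) Apply Definition 3 to a key stream with backlog $(B,\delta)$, and let $\eta=2T(\delta+B/N)$. Let $X'$ and $X''$ be conditionally independent copies of $X_T$ given $(Q,C_{1:T},Z_{1:T})$ and given $(Q,C_{1:T})$, respectively. Then the laws of $(Q,X_T,X')$ and $(Q,X_T,X'')$ are within total variation distance $\eta$. In every guessing game, giving the blocks to an adversary who holds $(Q,C_{1:T})$ raises the optimal success probability by at most $\sqrt\eta$.*

*Proof:* For 1), let $q_t$ be the average, over the $N$ entries $x$ of $Z_t$, of the law of $Y_t$ given $X_t=x$ and $Z_{1:t}$. Then $\gamma_t\le N$.

For 2), let $\mathcal V_t=(Q,C_{1:T},Z_{1:t})$, and let $X^{(t)}$ be a conditionally independent copy of $X_T$ given $\mathcal V_t$. We compare the laws of $X^{(t-1)}$ and $X^{(t)}$ given $(\mathcal V_{t-1},X_T)$.

The blocks $Z_{1:t}$ are conditionally independent of $(X_T,Y_t)$ given $(X_t,C_{1:t})$. So both copies can be drawn by first drawing a prefix of length $t$, and then extending it with the same kernel, the law of $X_T$ given $(X_t,Q,C_{1:T})$. It suffices to compare the prefixes.

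Let $\bar\gamma(y)=\int\gamma_t(x,y)\mu_t(dx)$. This is the density of $Y_t$ given $(C_{1:t},Z_{1:t-1})$ with respect to $q_t$, so $\mathbb E[1/\bar\gamma(Y_t)]\le1$. Put $w(x)=\gamma_t(x,Y_t)/\bar\gamma(Y_t)$. By Bayes' rule, the prefix of $X^{(t-1)}$ has law $\nu=w\mu_t$.

Given $(C_{1:t},Z_{1:t-1})$, the entries of $Z_t$ are independent samples from $\mu_t$, and the real position is uniform and independent of them. Hence the prefix of $X^{(t)}$ is an entry of $Z_t$, chosen with probability proportional to $w$.

Given $(\mathcal V_{t-1},X_T)$, the $N-1$ artificial entries are still independent samples from $\mu_t$, and $\int w\,d\mu_t=1$. Fix one of them and apply Jensen's inequality to the total weight of the other $N-2$. This shows that the law of the prefix of $X^{(t)}$ is at least
$$\frac{N-1}{w(X_t)+w(x)+N-2}\,\nu(dx).$$
For $a>0$ we have $1-\frac{N-1}{a+N-2}\le\min(1,a/N)$. Moreover, $X_t$ has law $\nu$ given $\mathcal V_{t-1}$. The expected total variation distance between the two prefix laws is therefore at most
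$$2\,\mathbb E\min\Big(1,\frac{w(X_t)}N\Big)\le2\delta+\frac{2B}N\,\mathbb E\frac1{\bar\gamma(Y_t)}\le2\Big(\delta+\frac BN\Big).$$
Summing over $t$ gives the bound $\eta$.

For a guessing game, let $p$ and $p'$ be the posterior probability vectors of the target given $\mathcal V_0$ and $\mathcal V_T$. Then $\mathbb E|p'-p|^2=\mathbb E|p'|^2-\mathbb E|p|^2$. The last two terms are the probabilities that $X'$ and $X''$, respectively, give the same target value as $X_T$. Their difference is at most $\eta$, so $\mathbb E\max p'\le\mathbb E\max p+\sqrt\eta$. □

Fix target success probabilities for any collection of guessing games. If block size $N$ meets them, so does a key stream with backlog $(N,0)$. If a key stream with backlog $(B,0)$ meets them, block size $\lceil2TB/\varepsilon^2\rceil$ meets them within $\varepsilon\in(0,1)$. In this sense the least backlog determines the optimal block size.

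## VI. The Optimal Block Size

Let $N^*(d,T,\alpha)$ be the least block size of a single online obfuscator that provides $(\alpha,\sqrt d/2)$-coverage, with no hint, to the Gaussian user for every $\theta\in\mathbb R^d$. The radius is half the typical distance from a turn to the mean.

**Theorem 4.** *For every $\alpha\in(0,1)$ there are $c,C,d_0>0$ such that, for $d\ge d_0$ and $d^3\le T\le\exp(e^d)$,*
$$c\Big(\sqrt d+\frac d{\ln T}\Big)\le\ln N^*(d,T,\alpha)\le C\Big(\sqrt d+\frac d{\ln T}\Big).$$
*The upper bound holds for all $T\ge d^3$.*

For the lower bound, apply Theorem 2 with $n=1$, together with (2). This gives $(1-\alpha)d/4\le(16+\Psi)\ln N^*$, and $\Psi=O(\min(\ln T,\sqrt d))$.

The upper bound uses two elementary facts.

**(F1)** If the real turn is uniform in a list, and a fraction $\varphi$ of the ordered pairs of entries are within distance $\sqrt d$, then no ball of radius $\sqrt d/2$ contains the real turn with probability above $\sqrt\varphi$.

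**(F2)** A $\mathcal N(0,2vI_d)$ vector with $v\ge3/4$ has norm at most $\sqrt d$ with probability at most $\mathbb P[\chi^2_d\le2d/3]\le18/d$, by Chebyshev's inequality.

These facts also give the constant entries of the table in Section I. An obfuscator that knows $\theta$ runs $N-1$ independent users, as in [5]. An obfuscator that sees the session in advance draws $N-1$ conversations from the law of $X_T$ given $\sum_tW_t$, which does not depend on $\theta$. In both cases the real conversation is placed at a uniform position, which is independent of the view. For $T\ge4$, the adversary wins with probability at most $\sqrt{1/N+18/d}$.

Our online construction imitates the second obfuscator. It publishes the sum of each window of turns, slowly enough to keep the backlog small.

### A. One Window

Fix integers $m\ge1$ and $\ell\ge11$, and $\varepsilon\in(0,1)$. A window has $L=(m+2)\ell$ turns. It begins with $\ell$ groups, each made of $m$ *hidden* turns followed by one *carrier* turn. It ends with $\ell$ more carriers.

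Let $a_j$ be the sum of the hidden turns of group $j$, and let $c_1,\dots,c_{2\ell}$ be the carriers. Put $h_i=1/(iH_\ell)$ for $1\le i\le\ell$, and $h_i=0$ otherwise. The key is empty at hidden turns. At the $k$th carrier it is
$$c_k+\sum_{j=1}^{\ell}h_{k-j+1}\,a_j.$$
Since $\sum_ih_i=1$, the keys add up to the sum of all the turns in the window.

We analyze these keys under a *working law*, in which the turns are independent $\mathcal N(\hat\theta,I_d)$ vectors for a known $\hat\theta$. By translation, take $\hat\theta=0$.

*Privacy of the keys.* Given the keys, a hidden turn $W$ is Gaussian with covariance $vI_d$ for some $v$. Revealing all the other hidden turns can only decrease $v$. It leaves $\ell$ observations of the form $h_iW$ plus independent standard noise. As $\sum_ih_i^2\le1/H_\ell\le1/3$,
$$v\ge\Big(1+\sum_ih_i^2\Big)^{-1}\ge\frac34.$$

*Backlog.* Fix a step $t<L$, and let $k_0$ be the index of the next carrier. Given the past turns, the future keys are Gaussian with some mean $\mu$ and a fixed covariance $\Sigma$. Each key contains its own fresh carrier, so $\Sigma\succeq I$.

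The mean is obtained by applying a matrix $M$ to the past hidden turns, separately in each of the $d$ coordinates. These turns lie in groups $j\le k_0$, so
$$\|M\|_F^2\le m\sum_{j\le k_0\le k}h_{k-j+1}^2\le m\sum_i i\,h_i^2=\frac m{H_\ell}.$$
This is the reason for harmonic weights: they sum to 1, while $\sum_iih_i^2$ tends to 0.

Take $q_t=\mathcal N(0,\Sigma)$. Then $\ln\gamma_t=\Delta^2/2+\Delta\xi$, where $\Delta^2=\mu^\top\Sigma^{-1}\mu\le|\mu|^2$ and $\xi$ is standard normal. Let $y=\ln(8L/\varepsilon)$. By Gaussian concentration, with probability at least $1-2e^{-y}$,
$$\xi\le\sqrt{2y}\qquad\text{and}\qquad|\mu|\le\|M\|_F\big(\sqrt d+\sqrt{2y}\big).$$
On this event $\ln\gamma_t\le\Delta^2+y$. There is nothing to check at $t=L$, so the keys have backlog $(B,\varepsilon/(4L))$ with
$$\ln B=\frac m{H_\ell}(2d+4y)+y.$$

*The window obfuscator.* Apply Definition 3 with block size $N_0=\lceil4LB/\varepsilon\rceil$, so that $\eta\le\varepsilon$ and
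$$\ln N_0=O_{m,\varepsilon}\Big(\frac d{\ln\ell}+\ln\ell\Big).\tag{8}$$
Let $W'$ be a conditionally independent copy of a hidden turn $W$, given all the keys and blocks of the window. By Theorem 3 and (F2), under the working law,
$$\mathbb P\big[|W-W'|\le\sqrt d\big]\le\varepsilon+18/d.\tag{9}$$

### B. Joining the Windows

Draw one secret position $J$, uniform in $\{1,\dots,N_0\}$. In window $k$, run the window obfuscator with $\hat\theta_k$ equal to the mean of all earlier real turns, and $\hat\theta_1=0$. Make one change: in the last block of each complete window, insert the real entry at position $J$.

The $i$th *stem* is the concatenation of the $i$th entries of the last blocks of the earlier windows. Stem $J$ is the real past. At each step, send all concatenations of a stem with an entry of the current window block. This is an online obfuscator of block size $N_0^2$, and it does not use $\theta$.

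Let $\Omega_k$ consist of the keys and blocks of window $k$. We give all the $\Omega_k$ to the adversary. They determine everything that is sent, and $\Omega_{<k}$ determines $\hat\theta_k$.

**Lemma 3.** *For every $\theta$, the position $J$ is independent of $(\Omega_1,\Omega_2,\dots)$.*

*Proof:* Condition on $J$ and $\Omega_{<k}$, and suppose that window $k$ is complete. Under the working law, the entries of its last block are independent samples from $\mu_L$, given the keys and the earlier blocks. This holds wherever the real entry is inserted, so the working law of $\Omega_k$ does not depend on $J$.

The likelihood ratio between the true and working laws of the window's turns depends only on $\theta$, $\hat\theta_k$ and the sum of those turns. That sum is a function of the keys. So the true law of $\Omega_k$ is the working law multiplied by a density that does not involve $J$.

An incomplete last window does not use $J$. The lemma follows by induction on $k$. □

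Errors in $\hat\theta_k$ thus give no evidence about which stem is real, however many windows are observed.

*Proof of the upper bound in Theorem 4:* Let $K=\lfloor T/L\rfloor$. Fix a hidden turn in a window $k$ with $2\le k\le K$. Let $\varphi$ be the fraction of ordered pairs of entries of that window's last block whose values at this turn are within $\sqrt d$. By Lemma 3 and (F1), the adversary wins on this turn with probability at most $\mathbb E\sqrt\varphi$.

Condition on $\Omega_{<k}$. The position $J$ is still uniform, so under the working law the window follows Definition 3 exactly. By (9), the mean of $\varphi$ under that law is at most $\varepsilon+18/d$.

By Pinsker's inequality, the true and working laws of the window are within total variation distance $\frac12\sqrt L\,|\theta-\hat\theta_k|$. Also $\mathbb E|\theta-\hat\theta_k|^2=d/((k-1)L)$. Hence
$$\mathbb E\sqrt\varphi\le\sqrt{\varepsilon+18/d}+\tfrac12\sqrt{d/(k-1)}.$$

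We concede the carriers of the complete windows, a fraction at most $2/(m+2)$ of the turns. We also concede the first window and any incomplete window, a fraction at most $2/K$. Averaging over turns, the adversary wins with probability at most
$$\frac2{m+2}+\sqrt{\varepsilon+\frac{18}d}+3\sqrt{\frac dK}.$$

Choose $m=\lceil8/\alpha\rceil$, $\varepsilon=\alpha^2/32$ and $\ell=\lfloor\min(\sqrt T,e^{\sqrt d})\rfloor$. For $T\ge d^3$ we have $K\ge d^{3/2}/(m+2)-1$, so this probability is at most $\alpha$ when $d$ is large. By (8), $\ln N_0^2=O_\alpha(\sqrt d+d/\ln T)$. □

The construction also shows that the product $\ln N\ln T$ in Theorem 2 is of the right order when $N\ge T\ge d^3$ and $d$ is large. Apply it with $\alpha=1/2$ to the first $d'=\min(d,\lfloor c'\ln N\ln T\rfloor)$ coordinates, and copy the other coordinates into every entry. For a small absolute constant $c'$, the block size is at most $N$, and (2) gives $\mathcal E\ge d'/8$ for every $\theta$.

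## VII. Discussion

### A. Queries That Are Not Explicitly Linked

Correlation alone can play the role of Assumption 1). Consider a first-order Markov user, of the kind proposed in [1, Sec. VII-D], whose query drifts through the embedding space. At step $t$ the query is the single point $W_1+\dots+W_t$, with independent $W_t\sim\mathcal N(\theta,I_d)$. A block is now a list of $N$ points containing the query, with no links between blocks.

**Proposition 1.** *For this user, let $\theta\sim\mathcal N(\theta_0,I_d/n)$ and let $T$ be a power of two. For every online obfuscator, the innovations $W_t-\theta$ satisfy*
$$\mathcal E\le\big(2\sqrt{1+n/T}+4\log_2T\big)^2\ln N.$$

*Proof:* The posterior of $\theta$ given $X_T$ depends only on the last query, which takes at most $N$ values given the blocks. So the proof of (6) applies, and $\mathbb E|D_T|^2\le8(T+n)\ln N$.

Let $V_j$ be the value of $V$ for the partition into intervals of length $2^j$. By the symmetry used in Lemma 2,
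$$V_{j+1}=V_j+4\sum\mathbb E\langle D_b-D_a,\,S_c-S_b\rangle,$$
where the sum runs over the $T/2^{j+1}$ sibling intervals $(a,b]$ and $(b,c]$. The vector $D_b-D_a$ is one of $N^2$ vectors determined at step $b$, and $S_c-S_b\sim\mathcal N(0,2^jI_d)$ is independent of them.

By (5) and Cauchy–Schwarz, $V_j\le V_{j+1}+4\sqrt{2TV_j\ln N}$. Hence $\sqrt{V_j}\le\sqrt{V_{j+1}}+4\sqrt{2T\ln N}$. Summing over $j$ and using (3) concludes the proof. □

### B. Related Work

The results of [1] concern one query with a known distribution. He et al. [5] design chaff trajectories for Markov users, and Ye, Naim and El Rouayheb [6] study the cost of hiding correlated requests. Both assume a known user model. Su et al. [7] analyze decoy passwords drawn independently from an inexact model. Our lower bounds also cover decoys that adapt to the real data. Mohammadi and Habernal [8] bound the leakage of multi-turn prompts for mechanisms that replace the prompt and send no decoys. We know of no earlier result giving the optimal block size for an online obfuscator that must learn its user.

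Producing plausible copies of data from an unknown distribution is studied offline as sample amplification [9] and as conditional knockoffs [10]. Resampling given a sufficient statistic, which our offline benchmark and Lemma 3 use, is a classical idea also used in [10].

Several other tools have known precedents:

- Inequality (5) is a standard bound on selection bias (see [11]), and Lemma 1 is a martingale form of it.
- Bound (6) is close in spirit to bounds on the Fisher information of short messages [12]. Its displacement argument resembles the use of the Prékopa–Leindler inequality for concentration [13].
- Definition 3 is a fully adapted conditional particle filter [14]. The Jensen step in Theorem 3 is the one used in [15] and [16]. The link between sample size and likelihood ratios is that of importance sampling [17].

Standard particle filters are known to collapse in high dimension [18]. Theorem 1 differs in applying to every causal rule for keeping $N$ candidates that include the real path.

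### C. Future Work

The results leave three main questions open.

1) Our attacks are posterior means and need not be efficient. It would be useful to know when an efficient attack achieves the same bounds.
2) Theorem 2 is informative when the scores have large total variance. It concerns their values, so near-duplicates may still hide the exact wording of a turn. We have a matching construction only for Gaussian users.
3) For unlinked queries we treat only the random walk of Proposition 1. Our lower bounds do not cover unlinked users who quickly forget their past.

## VIII. Conclusion

We have studied obfuscators that protect linked queries as they are made. Such an obfuscator cannot expose the sum of a session's innovations and still hide more than $O(\log N\log T)$ dimensions of a typical one. In smooth models, sampling error in the obfuscator's knowledge of the profile is enough to expose the sum of the scores. For Gaussian users, with $d$ large and $d^3\le T\le\exp(e^d)$, coverage then requires blocks of size $\exp\Theta(\sqrt d+d/\log T)$, and key-based obfuscators attain this size. Guarantees proved for an exactly known profile, or for a session treated as one query, therefore do not carry over to obfuscators that have neither advantage.
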